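# The Feedback Capacity of Cooperative Online Learning under Computational Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with the same unknown dynamics can pool their data, but processing the pool takes time. This paper determines how much uncertainty such a team can tolerate under the best deterministic learning and control law. We consider $N$ discrete-time agents in $\mathbb R^n$ that share an unknown $L$-Lipschitz drift, communicate over a graph of bounded degree, and use pooled data after a computational delay of $\Delta$ steps. If $N^{1/n}\to\rho$ as $n\to\infty$, the critical value of $L$ for consensus converges to an explicit function $C_\Delta(\rho)$. This function equals $\rho$ up to a breakpoint, so that $L^{n+o(n)}$ agents are necessary and sufficient in that range. It then saturates at a ceiling set by the delay alone, which is $4$ for $\Delta=0$, $3$ for $\Delta=1$, and $1+(2+o(1))\ln\Delta/\Delta$ for large $\Delta$. Without delay, the ceiling is $4$ in every dimension, whereas a single agent tolerates at most $3/2+\sqrt2$. Below capacity, the ultimate error depends only on the noise, even if the team also contains arbitrarily slow agents.

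## I. Introduction

### A. Background

Learning-based control of multi-agent systems (MASs) compensates unknown dynamics using data collected during operation. When the unknown part is common to all agents, a measurement taken by one agent is useful to the others. However, inference from a large data set is slow, and an agent may leave the explored region before the result arrives. A designer therefore needs to know what additional agents can achieve, and what can only be achieved by faster computation.

### B. Related Works

The effect of computational delay on Gaussian process (GP) based control is analyzed for a single plant in [2], [3]. Dai, Yang, Ren and Hirche [1] consider a MAS and ask whether delayed predictions from other agents help. They propose an aggregation rule and compare its consensus error bound with the bound for local learning. These are upper bounds for particular controllers. They do not decide whether cooperation can solve a task that local learning cannot, or whether some delay defeats every controller.

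Limits that hold for all controllers go back to Xie and Guo [4]. They proved that a scalar discrete-time plant with unknown $L$-Lipschitz drift is stabilizable exactly when $L<3/2+\sqrt2$. Liu [5] recently showed that the threshold in $\mathbb R^n$ is nonincreasing in $n$ and satisfies
$$\Gamma_n=1+\frac{\ln n}{2n}+O\Big(\frac{\ln\ln n}{n}\Big).$$

Li and Shi [6] studied scalar nodes that share one unknown function. They recovered the Xie–Guo constant for the worst interaction graph, and proved an impossibility bound with constant $4$ for strongly connected graphs. Their Example 2 asks, for two uncoupled nodes, whether shared information can raise the Xie–Guo threshold. To our knowledge, no such gain has been proved for any number of uncoupled agents, and its dependence on team size and delay has not been determined.

### C. Contributions

This paper answers four questions.

- **Q1** *Can delayed data from other agents make an unstabilizable class of dynamics stabilizable?*
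- **Q2** *How many agents are necessary and sufficient?*
- **Q3** *Can more agents always compensate for slower computation?*
- **Q4** *Do slow agents degrade the performance of the team?*

The answer to **Q1** is yes, for every fixed delay once the dimension is large. **Q2** is answered by an exact asymptotic trade-off between uncertainty, team size and delay (Theorem 3). Its saturation gives a negative answer to **Q3**. The answer to **Q4** is no as far as the ultimate error is concerned (Theorem 1). The main technical step is an impossibility theorem for all deterministic controllers, with no restriction on their memory or regularity (Theorem 2).

### D. Graph Theory and Notation

The agents are the vertices $\mathcal V=\{1,\dots,N\}$ of an undirected graph $\mathcal G$ with hop distance $\operatorname{dist}(i,j)$. Norms are Euclidean, and $a_+=\max\{a,0\}$. The closed ball of radius $s$ about the origin is $\mathbb B(s)$, and $\Pi_s$ is the projection onto it.

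## II. Problem Setting

### A. Problem Formulation

Agent $i\in\mathcal V$ has the dynamics
$$x_i(t+1)=d(x_i(t))+u_i(t)+w_i(t),\qquad t=0,1,\dots,\tag{1}$$
with state, input and noise in $\mathbb R^n$. A known nominal drift and a known invertible input matrix can be absorbed into $u_i$.

**Assumption 1.** The unknown map $d:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz with known $L>0$. The noise satisfies $\|w_i(t)\|\le\bar w$ for an unknown constant $\bar w$.

**Assumption 2.** Every vertex of $\mathcal G$ has degree at most $D$.

As in [1], the agents must agree without drifting together.

**Definition 1.** The MAS achieves approximate consensus if, for some finite $\epsilon_0,\epsilon_1$ and all $i,j\in\mathcal V$,
$$\limsup_{t\to\infty}\|x_i(t)-x_j(t)\|\le\epsilon_0,\qquad \limsup_{t\to\infty}\|x_i(t+1)-x_i(t)\|\le\epsilon_1 .$$

**Remark 1.** Model (1) is the one used for fundamental limits in [4]–[6]. It differs from the continuous-time Euler–Lagrange model of [1], where the uncertainty has bounded kernel norm. Our constants are claimed for (1) only.

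### B. Data-driven Distributed Control

Each transition produces a sample $(x_j(\tau),y_j(\tau))$, where $y_j(\tau)=x_j(\tau+1)-u_j(\tau)$. Any two samples satisfy
$$\|y-y'\|\le L\|x-x'\|+2\bar w.\tag{2}$$

Information reaches an agent in two ways. Data from its few neighbors can be used immediately and can be relayed by one hop per step. The pooled data of the whole team can be used after a computational delay $\Delta_i(t)$. Agent $i$ thus sees agent $j$ with the lag
$$\ell_{ij}(t)=\min\{\Delta_i(t),(\operatorname{dist}(i,j)-1)_+\}.$$
A control law is *admissible* if $u_i(t)$ is a deterministic function of $t$ and of the indexed data
$$\{x_j(\tau),\,u_j(\tau-1): j\in\mathcal V,\ \tau\le t-\ell_{ij}(t)\}.\tag{3}$$
This includes GP regression with any deterministic aggregation rule. Zero delay is centralized control.

**Assumption 3.** The delays $\Delta_i(t)$ are fixed integer sequences in $[0,\bar\Delta]$, and $\bar\Delta$ is known.

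Assumption 3 allows heterogeneous and asynchronous computation. For a blocking processor, $\Delta_i(t)$ is the time since its last completed computation started.

**Problem:** Determine the *capacity* $L^*$. This is the supremum of all $L$ for which some admissible law achieves approximate consensus for all initial states and all $d$, $w_i$ satisfying Assumption 1.

## III. Cooperative Online Learning with Delayed Data

This section quantifies how fast a team can explore, in preparation for **Q2** and **Q3**.

### A. Coverage and the Capacity Function

For $\rho\in[1,\infty]$, define $\theta\in[0,\pi/2]$ by $\sin\theta=1/\rho$. For $1<\rho<\infty$, let $\mathcal U$ be a smallest set of unit vectors such that every direction is within angle $\theta$ of one of them. Its size $M(n,\rho)$ satisfies [7]
$$\lim_{n\to\infty}M(n,\rho)^{1/n}=\rho.\tag{4}$$

Suppose that the rays in these directions have been sampled up to radius $s$. Every point of $\mathbb B(r)$ is then within distance
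$$G(r,s)=\big(r^2\sin^2\theta+(r\cos\theta-s)_+^2\big)^{1/2}\tag{5}$$
of a sampled segment. Define
$$\sigma(\lambda)=\frac{\lambda^{1-\Delta}}{\lambda-1},\qquad C_\Delta(\rho)=\inf\{L>0: G(L,\sigma(\lambda))\ge\lambda\text{ for some }\lambda>1\}.\tag{6}$$

To interpret (6), suppose that the distance from an agent to the data grows by a factor $\lambda$ per step and currently equals $1$. The next state can have norm $L$, while the processed data extend to radius $\sum_{k\ge\Delta}\lambda^{-k}=\sigma(\lambda)$. The inequality in (6) says that this growth sustains itself.

**Lemma 1.**

(a) $C_\Delta$ is continuous and nondecreasing on $[1,\infty]$, and $1\le C_\Delta(\rho)\le\min\{\rho,4\}$.

(b) $C_\Delta(\rho)=\rho$ if and only if $\rho\le\rho_\Delta$, where $\rho_\Delta>1$ is given by
$$\sqrt{\rho_\Delta^2-1}=\min_{\lambda>1}\big(\sqrt{\lambda^2-1}+\sigma(\lambda)\big).$$

(c) $C_\Delta(\infty)=\min_{\lambda>1}(\lambda+\sigma(\lambda))$. In particular, $C_0(\infty)=4$, $C_1(\infty)=3$, and $C_\Delta(\infty)=1+(2+o(1))\ln\Delta/\Delta$ as $\Delta\to\infty$.

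*Proof:* See Appendix A.

### B. Exploration Schedule

An agent that enters an unexplored region loses accuracy in its next step. The team therefore sends fresh agents ahead to sample every place where the earlier ones may land.

For a mesh size $\nu\ge0$, set $h_0=s_0=1$ and $s_\tau=0$ for $\tau<0$. For $\tau\ge1$, let
$$r_\tau=Lh_{\tau-1}+(2L+1)\nu,\qquad h_\tau=G(r_\tau,s_{\tau-\Delta-1}),\qquad s_\tau=s_{\tau-1}+h_\tau.\tag{7}$$
Up to a common scale, $r_\tau$ bounds the states of the earlier agents, $h_\tau$ is the distance to usable data, and $s_\tau$ is the explored radius.

**Lemma 2.** Let $1<\rho<\infty$ and $L<C_\Delta(\rho)$. There exist $T\ge\Delta$ and $\nu>0$, depending only on $L,\rho,\Delta$, such that
$$r_{T+1}\le s_{T-\Delta},\qquad L/\rho+(2L+1)\nu\le1.\tag{8}$$

*Proof:* See Appendix B.

Below $C_\Delta(\rho)$, the processed data thus overtake the agents after a number of stages that is independent of the dimension.

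## IV. Distributed Consensus Control and Its Limits

This section turns (7) into a control law and shows that its threshold is asymptotically optimal.

### A. Scouts and Control Input

Take $T,\nu$ from Lemma 2, and define the targets
$$\mathcal P=\{k\nu e: e\in\mathcal U,\ k=0,\dots,\lceil s_T/\nu\rceil\}.$$
To each $p\in\mathcal P$, assign a path of $T+1$ agents with delays at most $\Delta$, using disjoint paths for different targets. The agents along this path are the *scouts* $(p,0),\dots,(p,T)$.

Let $t_0=\bar\Delta+2$. Scout $(p,\tau)$ is *active* from time $t_0+\tau$ on. All other agents are active from time $t_1=t_0+T+\bar\Delta+1$ on.

Given a guess $\hat w>0$ of $\bar w$, every agent can compute at time $t_0-1$ the numbers
$$K_0=\max_j\|x_j(0)\|,\qquad K_{t+1}=LK_t+\|y_1(0)\|+L\|x_1(0)\|+2\hat w,\qquad R=\nu^{-1}\max_{t\le t_1}K_t .$$
Let $\hat d_i(t)$ be the value $y$ of an available sample $(x,y)$ with $x$ nearest to $x_i(t)$. The control law is
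$$u_i(t)=\begin{cases}R\,\Pi_{s_\tau}p,& i\text{ is scout }(p,\tau)\text{ and }t=t_0+\tau-1,\\ -\hat d_i(t),& i\text{ is active at time }t,\\ 0,&\text{otherwise.}\end{cases}\tag{9}$$

Put $\bar R=R(1+s_T+\max_{1\le\tau\le T+1}r_\tau)$. If some state first leaves $\mathbb B(\bar R)$ at time $t$, all agents restart the procedure at time $t+\bar\Delta+1$ with $\hat w$ doubled.

**Remark 2.** Nearest-neighbor compensation comes from [4]. The use of a large scale with restarts resembles zooming in quantized control [8]. The new element is the relay of scouts. Its analysis needs only delayed data and one fresh sample per scout.

### B. Analysis of Learning-based Control Performance

**Theorem 1.** Let Assumptions 1–3 hold, $1<\rho<\infty$ and $L<C_\Delta(\rho)$. There is a constant $\bar c$, depending only on $L,\rho,\Delta,D$, such that the following holds in every dimension. If at least $\bar c\,M(n,\rho)$ agents with $\Delta_i(\cdot)\le\Delta$ induce a connected subgraph, then the scouts can be assigned, and (9) with restarts gives
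$$\limsup_{t\to\infty}\|x_i(t)\|\le2\bar w\qquad\text{for all }i\in\mathcal V.$$
In particular, approximate consensus holds with $\epsilon_0=\epsilon_1=4\bar w$.

*Proof:* See Appendix C.

Theorem 1 answers **Q4**, since neither the number of remaining agents nor their delays affect the ultimate bound. The next result is its converse.

**Theorem 2.** Let Assumptions 2 and 3 hold, $1<\rho\le\infty$ and $L>C_\Delta(\rho)$. There are $\lambda>1$, $\underline c>0$ and $n_0$, depending only on $L,\rho,\Delta,D$, with the following property. Suppose that $n\ge n_0$, that $N\le\underline c\rho^n$, and that $\Delta_i(\cdot)\ge\Delta$ for all $i$. For every admissible law and all initial states that are not all zero, there is an $L$-Lipschitz $d$ with $d(0)=0$ whose noise-free trajectory satisfies
$$\sup_t\lambda^{-t}\max_i\|x_i(t)\|=\infty.$$
In particular, approximate consensus fails. For $\rho=\infty$ there is no restriction on $N$.

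*Proof:* See Appendix D.

**Remark 3.** The threshold also matters for bounded drifts. The map $\Pi_B\circ d$ is $L$-Lipschitz, is bounded by $B$, and agrees with $d$ on $\mathbb B(B/L)$. Under Theorem 2, every law therefore suffers an excursion larger than $B/L$, the same order as with no control. Under Theorem 1, the excursion has a bound independent of $\sup\|d\|$.

The two theorems together give the main result.

**Theorem 3.** Fix $D$ and $\Delta$. For each $n$, consider $N_n$ agents in $\mathbb R^n$ satisfying Assumptions 2 and 3, with capacity $L_n^*$ and with $N_n^{1/n}\to\rho\in[1,\infty]$.

(a) Suppose that all delays are at least $\Delta$, and that a connected set of $N_n'$ agents has delay exactly $\Delta$, where $(N_n')^{1/n}\to\rho$. Then
$$\lim_{n\to\infty}L_n^*=C_\Delta(\rho).$$

(b) Suppose that $\mathcal G$ is connected, that the delays vary arbitrarily in $[0,\Delta]$, and that $\rho\le\rho_\Delta$. Then $L_n^*\to\rho$.

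*Proof:* See Appendix E.

For $1<L<\rho_\Delta$, the smallest successful team therefore has $L^{n+o(n)}$ agents, which answers **Q2**. This resembles the data-rate theorem [9], with $\log N$ in place of the bit rate. For $L>C_\Delta(\infty)$ and large $n$, no team of any size succeeds, which answers **Q3**.

### C. Comparison to Local Learning-based Control

An isolated agent can be stabilized only for $L<\Gamma_n$, where $\Gamma_n\le3/2+\sqrt2$ and $\Gamma_n\to1$ [4], [5]. Lemma 1 gives $C_\Delta(\rho)>1$ for all $\rho>1$ and all $\Delta$. Hence Theorem 1 answers **Q1**. For $\Delta\le1$, large teams gain strictly in every dimension, because $C_1(\infty)=3>3/2+\sqrt2$. Without delay, the ceiling is exact in every dimension as well.

**Proposition 1.** Fix $n\ge1$, and let all delays be zero. For every $L<4$, all sufficiently large teams can be stabilized and achieve approximate consensus. For $L\ge4$, no team can guarantee either.

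*Proof:* See Appendix F.

**Remark 4.** The proof of Theorem 1 uses Assumption 1 only through (2). It therefore also covers the Lipschitz condition with an unknown additive constant used in [4]–[6]. This answers the question of [6, Example 2] for sufficiently many nodes. The value for exactly two nodes remains open.

## V. Numerical Evaluation

The table gives rounded values of the expressions in Lemma 1.

| $\Delta$ | 0 | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|---|
| $\rho_\Delta$ | 3.86 | 2.90 | 2.41 | 2.12 | 1.93 | 1.80 | 1.48 |
| $C_\Delta(\infty)$ | 4 | 3 | 2.48 | 2.18 | 1.99 | 1.85 | 1.52 |

The capacity follows $N^{1/n}$ almost up to the ceiling. For example, take $L=2$ and large $n$. With a delay of at most three steps, $2^{n+o(n)}$ agents are necessary and sufficient. With a delay of four steps, no number of agents suffices.

## VI. Conclusion

We determined the high-dimensional feedback capacity of cooperative online learning as a function of team size and computational delay. Cooperation enlarges the stabilizable class, at a cost in agents that is exponential in the dimension and up to a ceiling fixed by the delay.

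The results concern deterministic laws with unconstrained inputs, and the transients of (9) can be large. Exact values for finite $n$ and $N$ remain open. So does the general case in which the fastest agents form an exponentially small part of the team.

## Appendix

### A. Proof of Lemma 1

The number $G(r,s)$ is the distance from a point of norm $r$ to a segment of length $s$ that leaves the origin at angle $\theta$ to that point. It is homogeneous in $(r,s)$, nondecreasing in $r$ and $\theta$, nonincreasing in $s$, and $r$-Lipschitz in $\theta$. In particular,
$$G(qr,s)\ge qG(r,s)\qquad\text{for }q\ge1.\tag{10}$$

(c) At $\theta=0$ we have $G(r,s)=(r-s)_+$, which gives the formula. For $\Delta=0$ and $\Delta=1$ the minimum is at $\lambda=2$.

For large $\Delta$, the choice $\lambda=1+2\ln\Delta/\Delta$ gives $\sigma(\lambda)=O(1/(\Delta\ln\Delta))$. If instead $\lambda-1\le(2-\zeta)\ln\Delta/\Delta$ with fixed $\zeta>0$, then
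$$\sigma(\lambda)\ge \frac{e^{-\Delta(\lambda-1)}}{\lambda-1}\ge\frac{\Delta^{\zeta-1}}{2\ln\Delta}.$$
This is of larger order than $\ln\Delta/\Delta$, which proves the asymptotic formula.

(a) Monotonicity follows from that of $G$ in $\theta$. The bounds follow from $L/\rho\le G(L,s)\le L$ and from (c) with $\lambda=2$.

For continuity, suppose that $G(L,\sigma(\lambda))\ge\lambda$ at angle $\theta$, with $L\le5$. At an angle $\theta'$ with $|\theta-\theta'|<1/5$, the left side is at least $\lambda(1-5|\theta-\theta'|)$. By (10), the corresponding $\rho'$ satisfies $C_\Delta(\rho')\le C_\Delta(\rho)/(1-5|\theta-\theta'|)$. Exchanging the two angles proves continuity.

(b) For finite $\rho$, the function $G$ is continuous and strictly increasing in its first argument. Thus $C_\Delta(\rho)=\rho$ exactly when $G(\rho,\sigma(\lambda))\le\lambda$ for all $\lambda>1$. The claim follows from $G(\rho,s)^2=1+(\sqrt{\rho^2-1}-s)_+^2$. ∎

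### B. Proof of Lemma 2

First take $\nu=0$. All $h_\tau$ are positive because $\sin\theta>0$. The ratios $\lambda_\tau=h_\tau/h_{\tau-1}$ satisfy
$$\lambda_\tau=G(L,z_\tau),\qquad z_\tau=\frac{s_{\tau-\Delta-1}}{h_{\tau-1}}=\sum_{k=\Delta}^{\tau-1}\prod_{q=1}^k\lambda_{\tau-q}^{-1}.$$
If $\lambda_1\ge\dots\ge\lambda_\tau$, termwise comparison gives $z_{\tau+1}\ge z_\tau$, and hence $\lambda_{\tau+1}\le\lambda_\tau$. So $\lambda_\tau$ decreases to a limit $\lambda_\infty\ge L/\rho$. By monotone convergence, $z_\tau\to\sum_{k\ge\Delta}\lambda_\infty^{-k}$.

If $\lambda_\infty>1$, then $G(L,\sigma(\lambda_\infty))=\lambda_\infty$, which contradicts $L<C_\Delta(\rho)$. Therefore $\lambda_\infty\le1$ and $z_\tau\to\infty$.

Choose $T$ with $z_{T+1}>L$, that is, $r_{T+1}<s_{T-\Delta}$. Since $L<\rho$, both inequalities in (8) are strict at $\nu=0$. By continuity they hold for small $\nu>0$. ∎

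### C. Proof of Theorem 1

*Assignment.* Put $\bar c=(s_T/\nu+2)(D+1)^{2T}$. The given subgraph has at least $|\mathcal P|(D+1)^{2T}$ vertices, and each of its balls of radius $2T$ has at most $(D+1)^{2T}$. Greedy selection gives $|\mathcal P|\ge2$ vertices at mutual distance greater than $2T$ in this subgraph. A shortest path with $T+1$ vertices starts from each of them, and these paths are disjoint.

*Exploration.* Assume for now that $\hat w\ge\bar w$, so that $2\bar w\le\nu R$. By (2), an agent with zero inputs before time $t$ has $\|x_i(t)\|\le K_t$ and $\|y_i(t)\|\le K_{t+1}$. Hence scout $(p,\tau)$ is within $\nu R$ of $R\Pi_{s_\tau}p$ at time $t_0+\tau$.

Call the samples of these scouts at that time the stage-$\tau$ samples. By (5), every point of $\mathbb B(Rr)$ is within
$$R\big(G(r,s_\tau)+2\nu\big)\tag{11}$$
of a stage-$\tau$ sample. Moreover, by (2), an active agent with an available sample within distance $a$ satisfies
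$$\|x_i(t+1)\|\le La+2\bar w.\tag{12}$$

We claim that, for $0\le\tau\le T$, every agent active at time $t_0+\tau$ has an available sample within $R(h_\tau+2\nu)$. By (12), its next state then lies in $\mathbb B(Rr_{\tau+1})$. The claim follows by induction on $\tau$:

- A scout $(p,0)$ can use the sample at $x_1(0)$.
- A scout $(p,\tau)$ with $\tau\ge1$ can use the last sample of its neighbor $(p,\tau-1)$, because $\|\Pi_{s_\tau}p-\Pi_{s_{\tau-1}}p\|\le h_\tau$.
- An earlier scout lies in $\mathbb B(Rr_\tau)$. If $\tau>\Delta$, it has the samples of stage $\tau-\Delta-1$, and (11) applies. Otherwise $h_\tau=r_\tau$, and it can use the sample at $x_1(0)$.

*Invariance.* Let $s^*=s_{T-\Delta}\ge1$. By (8), all scouts lie in $\mathbb B(Rs^*)$ at time $t_0+T+1$. The other agents lie in $\mathbb B(\nu R)\subset\mathbb B(Rs^*)$ at time $t_1$. From these respective times on, they have the samples of stage $T-\Delta$.

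Since $G(s^*,s^*)=s^*/\rho$, (11) and (12) bound the next state by
$$R\big(Ls^*/\rho+(2L+1)\nu\big)\le Rs^*.$$
Thus no state ever leaves $\mathbb B(\bar R)$.

*Convergence.* All agents know of an exit before the restart time, so restarts are admissible. No restart occurs once $\hat w\ge\bar w$, so there is a last run. In it, all states are bounded and all agents are eventually active.

The distance from $x_i(t)$ to $\{x_i(\tau):\tau<t-\bar\Delta\}$ tends to zero, since otherwise a bounded set would contain an infinite separated sequence. Now (12) gives the theorem. ∎

### D. Proof of Theorem 2

We measure how freely the value of $d$ at an agent's state can be changed without changing what the agent has seen. We then modify $d$ repeatedly so that this freedom, discounted by $\lambda^t$, increases by a fixed factor each time.

We use Kirszbraun's theorem [10]: a Lipschitz map from a subset of a Hilbert space into $\mathbb R^n$ extends to the whole space with the same constant. It is also used to construct adversarial plants in [5].

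Fix the control law and the initial states, and set $w_i=0$. Replace the lags by $\ell_{ij}=\min\{\Delta,(\operatorname{dist}(i,j)-1)_+\}$, which only adds information.

**Constants.** Choose $L_0\in(C_\Delta(\rho),L)$, so that $L_0>1$, and put $\varepsilon=L/L_0-1$. By (6) and (10), there are $\lambda,\kappa>1$ with $G(L_0,\sigma)>\kappa\lambda$, where $\sigma=\sigma(\lambda)$. Let $\Lambda=\lambda/(\lambda-1)$. Choose $\eta\in(0,1/4]$ and then $\gamma>0$ so small that
$$(1-\eta)\kappa>1,\qquad\gamma\le\min\Big\{\frac{\eta}{8\Lambda},\frac{e^{-\pi/\varepsilon}}2\Big\},\qquad G((1-2\eta)L_0,\sigma)^2-2L_0\gamma\ge\kappa^2\lambda^2.\tag{13}$$
Set $J=\Delta(D+1)^\Delta+2$ and $Q=(2L_0+\lambda)\Lambda+L_0$. These constants, and $k_0,\dots,k_3$ below, depend only on $L,\rho,\Delta,D$.

**Step 1: Causality.** For the trajectory generated by a drift $d$, let
$$Y(i,t)=\{0\}\cup\{x_j(\tau):j\in\mathcal V,\ 0\le\tau<t-\ell_{ij}\}.$$
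*If $d'=d$ on $Y(i,t)$, then $d$ and $d'$ generate the same data (3) for agent $i$ at time $t$. In particular, they generate the same $x_i(t)$, $u_i(t)$ and $Y(i,t+1)$.*

To see this, note that $\ell_{ij'}\le\ell_{ij}+\ell_{jj'}+1$. If $\tau<t-\ell_{ij}$, then $u_j(\tau)$ depends only on pairs $x_{j'}(\tau'),u_{j'}(\tau'-1)$ with $\tau'\le\tau-\ell_{jj'}\le t-\ell_{ij'}$. Also $x_j(\tau)\in Y(i,t)$. The claim follows from (1) by induction on $\tau$.

**Step 2: A family of pseudometrics.** At each scale, our drifts will depend only on a few linear coordinates and on the norm of the remaining part. We join the scales along a logarithmic spiral, a device known from metric embeddings [11].

For a subspace $E\subset\mathbb R^n$ with orthogonal projection $P_E$, let $\phi_E(x)=(P_Ex,\|x-P_Ex\|)$. This map is $1$-Lipschitz, positively homogeneous and norm-preserving. For $m\in\mathbb Z$ and $r>0$, let
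$$\beta_m(r)=\begin{cases}\cos(\varepsilon\ln r-m\pi/2),&|\varepsilon\ln r-m\pi/2|<\pi/2,\\0,&\text{otherwise,}\end{cases}$$
and put $\beta_m(0)=0$. For $r>0$ we have $\sum_m\beta_m(r)^2=1$, and the curve $r\mapsto(\beta_m(r))_m$ has speed $\varepsilon/r$. Also,
$$\beta_m(r)\beta_m(r')>0\quad\Longrightarrow\quad r'>e^{-\pi/\varepsilon}r.\tag{14}$$

For a family of subspaces $W=(W_m)_{m\in\mathbb Z}$, define a map into $\mathcal H=\ell^2(\mathbb Z;\mathbb R^{n+1})$ and a pseudometric by
$$\Psi_W(x)=\big(\beta_m(\|x\|)\phi_{W_m}(x)\big)_m,\qquad\delta_W(x,y)=\|\Psi_W(x)-\Psi_W(y)\|.$$
Then $\|\Psi_W(x)\|=\|x\|$. For $0<\|y\|\le\|x\|$,
$$\delta_W(x,y)\le\Big(\sum_m\big\|\beta_m(\|x\|)x-\beta_m(\|y\|)y\big\|^2\Big)^{1/2}\le\|x-y\|+\varepsilon\|y\|\ln\frac{\|x\|}{\|y\|}\le(1+\varepsilon)\|x-y\|.$$
By Cauchy–Schwarz, enlarging $E$ does not increase $\langle\phi_E(x),\phi_E(y)\rangle$. Hence *enlarging the subspaces $W_m$ does not decrease $\delta_W$.*

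Call $(d,W)$ a *candidate* if $d(0)=0$ and $\|d(x)-d(y)\|\le L_0\delta_W(x,y)$ for all $x,y$. Such a $d$ is $L$-Lipschitz. By Kirszbraun's theorem, $d=F\circ\Psi_W$ for an $L_0$-Lipschitz map $F:\mathcal H\to\mathbb R^n$.

**Step 3: Slack.** For a candidate, let the *slack* $h(i,t)$ be the largest $h\ge0$ for which some $v\in\mathbb R^n$ satisfies
$$\|v-d(y)\|^2+L_0^2h^2\le L_0^2\,\delta_W(x_i(t),y)^2\qquad\text{for all }y\in Y(i,t).\tag{15}$$
The feasible set of $(v,h)$ is compact and contains $(d(x_i(t)),0)$, so the maximum exists.

Let $a_t=\max_{j,\,\tau\le t}\|x_j(\tau)\|$ and $a_{-1}=0$. Then
$$\|x_i(t)\|-a_{t-1}\le h(i,t)\le\|x_i(t)\|.\tag{16}$$
The upper bound is (15) at $y=0$. For the lower bound, let $z$ be the projection of $\Psi_W(x_i(t))$ onto the ball of radius $a_{t-1}$ in $\mathcal H$. For $y\in Y(i,t)$, the projection inequality gives
$$\|z-\Psi_W(y)\|^2+(\|x_i(t)\|-a_{t-1})_+^2\le\delta_W(x_i(t),y)^2,$$
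so we may take $v=F(z)$.

Define the *score* $A=\sup_{i,t}\lambda^{-t}h(i,t)$. It is positive because $h(i,0)=\|x_i(0)\|$. If some candidate has $A=\infty$, the theorem follows from (16). We may thus assume that all scores are finite. Summing (16) over time gives
$$a_t\le\Lambda A\lambda^t.\tag{17}$$

**Step 4: A sequence of candidates.** Start with $d_0=0$ and $W^0_m=\{0\}$ for all $m$. Given a candidate $(d_k,W^k)$ with score $A_k$, choose $(i_k,t_k)$ such that
$$h(i_k,t_k)\ge(1-\eta)S_k,\qquad\text{where }S_k=A_k\lambda^{t_k}.$$
Step 5 performs *round $k$*. It constructs a unit vector $\xi_k$ and a candidate $(d_{k+1},W^{k+1})$ with four properties.

1. $A_{k+1}\ge\kappa A_k$.
2. $d_{k+1}=d_k$ and $\Psi_{W^{k+1}}=\Psi_{W^k}$ on $\mathbb B(\gamma S_k)$.
3. $d_{k+1}$ takes values in the compact convex set $Z_{k+1}=\sum_{q\le k}[0,L_0S_q]\,\xi_q$. We put $Z_0=\{0\}$.
4. For some $R_k\le QS_k$, the family $W^{k+1}$ arises by adjoining one set of at most $J$ vectors, including $\xi_k$, to each $W^k_m$ with $\beta_m(R_k)>0$.

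The times $t_k$ need not increase. We first show that properties 1 and 2 nevertheless force the scales $S_k$ to grow.

Suppose that the candidates up to index $l$ exist. Let $k<l$ and $a=\gamma\min_{k\le q<l}S_q$. Candidates $k$ and $l$ agree on $\mathbb B(a)$. If the trajectory of $d_k$ stayed in this ball up to time $t_l$, both candidates would have the same slack at $(i_l,t_l)$. This would give $(1-\eta)A_l\le A_k$, contrary to property 1 and (13).

Hence $a<\Lambda A_k\lambda^{t_l}$ by (17). With $\mu=\gamma/\Lambda<1$, we obtain
$$S_l\ge\mu\kappa^{l-k}\min_{k\le q<l}S_q.$$
Fix an integer $k_0\ge1$ with $\mu\kappa^{k_0}\ge2$. Then $S_l\ge\mu S_{l-1}$, and for $l\ge k_0$ the scale $S_l$ is at least twice the minimum of the preceding $k_0$ scales. Induction on $l$ yields
$$S_l\ge\mu^{k_0}2^{\lfloor(l-k)/k_0\rfloor}S_k\qquad(l\ge k).\tag{18}$$
Consequently, there is a constant $k_1$ such that
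$$Q\sum_{q<k-k_1}S_q\le\gamma S_k.\tag{19}$$
This inequality uses only the rounds before round $k$.

**Step 5: Round $k$.** Write $i=i_k$, $t=t_k$, $S=S_k$, $x=x_i(t)$ and $\delta=\delta_{W^k}$. Put $r=(1-2\eta)L_0S\ge S/2$.

Take $v$ attaining the slack in (15). Projecting $v$ onto $Z_k$ preserves (15), so assume $v\in Z_k$. Let
$$c=v+u_i(t),\qquad R_k=(\|c\|^2+r^2)^{1/2}.$$
We have $c=v-d_k(x)+x_i(t+1)$ and $\|v\|,\|d_k(x)\|\le L_0\|x\|$. By (17), $S/2\le R_k\le QS$.

*(a) Choice of the direction.* Call a point $x_j(\tau)$ with $t-\Delta<\tau\le t-\ell_{ij}$ *fresh*. This requires $\operatorname{dist}(i,j)\le\Delta$, so there are at most $J-2$ fresh points. By (17), all other points of $Y(i,t+1)$ have norm at most $\Lambda\lambda^{-\Delta}S=\sigma S$.

Let $I=\{m:\beta_m(R_k)>0\}$. Form $W'$ by adjoining $c$ and the fresh points to each $W^k_m$ with $m\in I$. Let $U$ be the span of these vectors and of all vectors adjoined in the preceding $k_1$ rounds. Then $\dim U\le k_2:=(k_1+1)J$.

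An earlier round $q$ that changed a subspace with index in $I$ has $QS_q\ge R_q>\gamma S$, by (13) and (14). By (19), it is one of the preceding $k_1$ rounds. Thus $W'_m\subset U$ for all $m\in I$.

We claim that some unit vector $\xi\in U^\perp$ satisfies
$$\langle\xi,y\rangle\le\cos\theta\,\|y-P_Uy\|+\gamma S\qquad\text{for all }y\in Y(i,t+1).\tag{20}$$
Set $n_0=k_2+2$. If $\rho=\infty$, every unit vector in $U^\perp$ works.

Otherwise, only points with $\|y\|>\gamma S$ matter. By (17), there are at most $k_3N$ of them, where $k_3=\lceil\ln(\Lambda/\gamma)/\ln\lambda\rceil$. Each excludes at most a cap of angular radius $\theta$ on the unit sphere of $U^\perp$.

With $n'=\dim U^\perp$, such a cap has normalized measure
$$\frac{\int_0^\theta\sin^{n'-2}\varphi\,d\varphi}{2\int_0^{\pi/2}\sin^{n'-2}\psi\,d\psi}\le\frac12\sin^{n'-1}\theta,$$
as the substitution $\sin\varphi=\sin\theta\sin\psi$ shows. Take $\underline c=1/(k_3\rho^{k_2+1})$. The excluded set then has measure at most $1/2$, which proves the claim.

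Set $\xi_k=\xi$, and form $W^{k+1}$ by adjoining $\xi$ to each $W'_m$ with $m\in I$. Property 4 holds. By (13) and (14), $\Psi$ is unchanged on $\mathbb B(\gamma S)$.

*(b) The new drift.* Keep the values of $d_k$ on $Y(i,t)\cup\mathbb B(\gamma S)$, and prescribe the value $v+r\xi$ at $x$. We check that these values are $L_0$-Lipschitz for $\delta$.

The vector $\xi$ is orthogonal to the preceding $k_1$ vectors $\xi_q$. Since $v,d_k(y)\in Z_k$, (19) gives $|\langle\xi,v-d_k(y)\rangle|\le\gamma L_0S$. For $y\in Y(i,t)$, (13) and (15) therefore yield
$$\|v+r\xi-d_k(y)\|^2\le L_0^2\big[\delta(x,y)^2-(2\eta-3\eta^2-2\gamma)S^2\big]\le L_0^2\big[\delta(x,y)^2-\eta S^2\big].$$
Taking $y=0$ and using $\|x\|\le\Lambda S$ gives
$$\|v+r\xi\|\le L_0\big(\|x\|-\eta S/(2\Lambda)\big)\le L_0(\|x\|-2\gamma S).$$
Hence, for $y\in\mathbb B(\gamma S)$,
$$\|v+r\xi-d_k(y)\|\le L_0(\|x\|-\gamma S)\le L_0\delta(x,y).$$

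The prescribed values are thus $L_0$-Lipschitz for $\delta$, and so also for $\delta_{W'}$. They lie in $Z_{k+1}$. Kirszbraun's theorem, followed by projection onto $Z_{k+1}$, gives an $L_0$-Lipschitz map $F':\mathcal H\to Z_{k+1}$ such that
$$d_{k+1}=F'\circ\Psi_{W'}$$
takes these values. Since $\delta_{W'}\le\delta_{W^{k+1}}$, the pair $(d_{k+1},W^{k+1})$ is a candidate. Properties 2 and 3 hold.

*(c) The new slack.* By Step 1, $x_i(t)$, $u_i(t)$ and $Y(i,t+1)$ are unchanged. The next state of agent $i$ is now $x'=c+r\xi$, and $\|x'\|=R_k$. Let
$$\alpha=\min\{r\cos\theta,\sigma S\},\qquad z=\big(\beta_m(R_k)\,(c,\alpha)\big)_m\in\mathcal H.$$

Fix $y\in Y(i,t+1)$. For $m\in I$, write $\omega_m=\beta_m(R_k)\beta_m(\|y\|)$ and $b_m=\|y-P_{W'_m}y\|$. Then $\omega_m\ge0$ and $\sum_{m\in I}\omega_m\le1$. Also
$$\|y-P_Uy\|\le b_m\le\sigma S,$$
because $W'_m\subset U$, fresh points have $b_m=0$, and the other points have norm at most $\sigma S$.

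Since $c\in W'_m$ and $x'\in W_m^{k+1}$, expanding the squares and applying (20) gives
$$\begin{aligned}\delta_{W^{k+1}}(x',y)^2-\|z-\Psi_{W'}(y)\|^2&=r^2-\alpha^2-2\sum_{m\in I}\omega_m\big(r\langle\xi,y\rangle-\alpha b_m\big)\\&\ge r^2-\alpha^2-2(r\cos\theta-\alpha)\sigma S-2r\gamma S\\&=G(r,\sigma S)^2-2r\gamma S\\&\ge\kappa^2\lambda^2S^2 .\end{aligned}$$
The last line is (13).

Moreover, $\|F'(z)-d_{k+1}(y)\|\le L_0\|z-\Psi_{W'}(y)\|$. So (15) holds at $(i,t+1)$ for the new candidate, with $F'(z)$ in place of $v$ and $h=\kappa\lambda S$. This proves property 1 and completes the round.

**Step 6: Passage to the limit.** Let $\gamma_0=\gamma\mu^{k_0}$. By property 2 and (18), $d_l=d_k$ on $\mathbb B(\gamma_0S_k)$ for all $l\ge k$, and $S_k\to\infty$. Hence $d_k$ converges pointwise to an $L$-Lipschitz map $d$ with $d(0)=0$.

By (16), the trajectory of $d_k$ satisfies $\|x_{i_k}(t_k)\|\ge(1-\eta)S_k>\gamma_0S_k$. The trajectories of $d$ and $d_k$ agree up to and including their first exit from $\mathbb B(\gamma_0S_k)$. For the trajectory of $d$, it follows that
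$$\lambda^{-t_k}a_{t_k}>\gamma_0A_k\to\infty.$$
Bounded increments would allow only linear growth, so approximate consensus fails. ∎

### E. Proof of Theorem 3

(a) Let $L<C_\Delta(\rho)$. If $\rho=1$, then $L<1$, and zero inputs keep all states bounded. Otherwise, Lemma 1 gives a finite $\rho'\in(1,\rho)$ with $L<C_\Delta(\rho')$. By (4), Theorem 1 applies with $\rho'$ for all large $n$.

Now let $L>C_\Delta(\rho)$. If $\rho=\infty$, Theorem 2 applies directly for large $n$. Otherwise, choose a finite $\rho'>\rho$ with $L>C_\Delta(\rho')$. Then $N_n\le\underline c(\rho')^n$ for large $n$, and Theorem 2 applies with $\rho'$.

(b) The first argument gives $\liminf L_n^*\ge C_\Delta(\rho)=\rho$. The second argument, with zero as the lower bound on the delays, gives $\limsup L_n^*\le C_0(\rho)\le\rho$. ∎

### F. Proof of Proposition 1

With zero delays the graph does not affect (3), so we may take it to be a path. For $L<4$, Lemma 1 gives a finite $\rho>1$ with $L<C_0(\rho)$, and Theorem 1 applies.

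For $L\ge4$, we use the interval argument of [4], [6]. Take zero noise and $d(x)=g(x^{(1)})e_1$, where $x^{(1)}$ is the first coordinate and $g(0)=0$. Let $a_t=\max_{i,\,\tau\le t}|x_i^{(1)}(\tau)|$ and $a_{-1}=0$, and choose initial states with $a_0>0$.

Suppose that $g$ is fixed on $[-a_{t-1},a_{t-1}]$ and that $a_t\ge2a_{t-1}$. All states and inputs at time $t$ are then determined, and some agent has $|x_i^{(1)}(t)|=a_t$. Extend $g$ continuously to $[-a_t,a_t]$, with slope $4$ or $-4$ on that agent's side and slope $0$ on the other side.

The two choices give values of $x_i^{(1)}(t+1)$ that differ by $8(a_t-a_{t-1})$. One of them therefore gives $a_{t+1}\ge4(a_t-a_{t-1})\ge2a_t$. Induction produces a $4$-Lipschitz drift with an exponentially growing trajectory. ∎
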